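# Sharp Rates and Adaptive Algorithms for Every Noise Profile in Stochastic Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic bilevel methods sample five derivatives: two upper-level gradients, the lower-level gradient, a Jacobian and a Hessian. The existing noise-adaptive guarantee drops to $T^{-1/4}$ as soon as one of them is noisy. We determine the optimal rate after $T$ oracle calls as a function of all five noise levels, up to constant factors. Noise in the lower-level gradient alone does not change the deterministic rate $T^{-1/2}$. The lower bounds hold for all randomized algorithms, even with almost surely bounded noise. We then give an algorithm that attains the optimal rate, up to logarithms, without knowing any noise level. When the estimates are derivatives of sampled losses, it needs only bounded variance. When they come from separate unbiased oracles with bounded $p$-th moments, adaptation costs a factor $T^{1/(2p)}$ in the worst case, and the same algorithm matches this factor up to logarithms.

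## 1 Introduction

In bilevel optimization, the objective is evaluated at the solution of a second problem. We study
$$\min_x\ \Phi(x):=f(x,y^*(x)),\qquad y^*(x)=\arg\min_y g(x,y),\tag{1}$$
where $f$ may be nonconvex and $g$ is strongly convex in $y$. An algorithm receives unbiased estimates of $\nabla_xf$, $\nabla_yf$, $\nabla_yg$, $\nabla^2_{xy}g$ and $\nabla^2_{yy}g$. Their noise levels form the *noise profile* $\sigma=(\sigma_x,\sigma_y,\sigma_g,\sigma_{xy},\sigma_{yy})$.

Gong, Hao and Liu [1] introduced Ada-BiO, which measures noise by comparing two samples taken at one point. They assume almost sure upper bounds on the noise, and an almost sure lower bound on the noise of the hypergradient estimator. Their stochastic term has order $\sqrt{\bar\sigma_\phi+\sigma_g}/T^{1/4}$, where $\bar\sigma_\phi$ aggregates the other four levels. Thus every source of noise is charged the same power of $T$.

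The five levels can be very different. In logistic regression, for example, labels enter the gradient but not the second derivatives, so unbiased label noise raises only $\sigma_g$. This leads to our question.

**What is the sharp rate for each noise profile, and can one algorithm attain all of these rates without knowing the profile?**

The difficulty is that the oracles overlap. Integrating second derivatives gives gradients, and differencing gradients gives Hessian-vector products. An optimal method must use the cheaper source, and an adaptive method must decide which source to trust. Our contributions are as follows.

- With $\sigma_0=\sigma_x+\sigma_y+\sigma_{xy}$, we show that the optimal rate for the gradient norm is
$$R(\sigma,T)=\frac{1+\sigma_g}{\sqrt T}+\frac{\sqrt{\sigma_0}}{T^{1/4}}+\min\left\{\frac{\sqrt{\sigma_{yy}}}{T^{1/4}},\ \frac{\sigma_g^{1/3}}{T^{1/6}}\right\}.\tag{2}$$
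The upper and lower bounds match without logarithms, uniformly in $\sigma$.
- For sampled losses, the setting of [1], one algorithm attains $\widetilde O(R)$ with high probability for every profile. Both almost sure noise bounds are replaced by a variance bound.
- For separate oracles with bounded $p$-th moments, the price of not knowing $\sigma$ is $\widetilde\Theta(T^{1/(2p)})$. It is $T^{1/4}$ under bounded variance and at most polylogarithmic under bounded noise.

## 2 Related Work

**Bilevel Optimization.** Nonasymptotic analysis began with [2]. Methods using second derivatives attain $T^{-1/4}$ at fixed noise levels [3, 4], and [5] proves a lower bound of that order for such methods, with an exact lower level. With first-order oracles only, the rate is $T^{-1/6}$ [6–9]. The closest characterization is [9], which obtains $\widetilde\Theta(T^{-1/2}+\sigma_f^{1/2}T^{-1/4}+\sigma_g^{1/3}T^{-1/6})$ for two known variance bounds and also tracks condition numbers. These results do not describe the interaction between gradient and Hessian noise. In first-order minimax optimization, noise in the inner gradient alone already gives hard instances for $T^{-1/4}$ [10].

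**Lower Bounds.** Hidden chains and soft projections come from [11, 12]. We use the splitting of a chain into a large visible part and a bounded frontier from [8], and an embedding into the lower level close to those of [8, 9]. Those bilevel constructions hide information behind rare, large noise. We give each link its own block and use bounded noise. We recall a 2026 preprint of J. Jin on the single-level lower bound under bounded noise. We could not check it, do not use it, and claim no priority for that special case.

**Gradient Estimation and Adaptivity.** Updating gradients by Hessian-vector products appears in [13, 14], and finite differences for the bilevel linear system in [15, 8]. Selecting among runs by validation follows [16, 17]. Our comparison across scales is related to Lepski's method [18]. Our obstruction to adaptivity uses rare events as in [19], and the term "price of adaptivity" follows [20].

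## 3 Preliminaries

**Notations.** Norms are Euclidean or operator norms. Fix $0<\mu\le1/2$ and $L\ge4$, and put $\kappa=L/\mu$. Positive constants $c,C$ depend only on $\mu,L$ and may change between lines. Let $\operatorname{dir}(u)=u/\|u\|$, with $\operatorname{dir}(0)=0$. Let $\Pi$ project onto the ball of radius $\kappa$ about zero.

**Assumption 3.1.**
(i) $\nabla f$ is $L$-Lipschitz and $\|\nabla_yf\|\le L$.
(ii) $g$ is $C^2$ and $\mu$-strongly convex in $y$, and $\nabla g$, $\nabla^2_{xy}g$, $\nabla^2_{yy}g$ are $L$-Lipschitz.
(iii) $\Phi(0)-\inf\Phi\le L$ and $\|y^*(0)\|\le L$.

**Assumption 3.2.** A call at $(x,y)$ uses fresh randomness and returns unbiased estimates $F_x,F_y,G_y,G_{xy},G_{yy}$ of the five derivatives. Their joint law depends only on the query. For some $p\in[2,\infty]$, the $L^p$ norm of each error is at most the corresponding entry of $\sigma$.

We call the oracle *coherent* if its answers are the derivatives of sampled losses $F(\cdot\,;\xi)\in C^1$ and $G(\cdot\,;\zeta)\in C^2$ with means $f$ and $g$.

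**Remark:** The oracle of [1] is coherent with $p=\infty$. Separate unbiased estimators, as in [14], need not be coherent. In both cases each sample is evaluated at a single point.

**Settings.** For a randomized algorithm $\mathsf A$ with $T$ calls and output $\hat x$, define
$$\mathcal E_p(\mathsf A,\sigma)=\sup\ \mathbb E\min\{1,\|\nabla\Phi(\hat x)\|\}.$$
The supremum is over all dimensions, problems and oracles satisfying the assumptions. Write $\bar R=\min\{1,R\}$ and $\tau=T^{1/p-1}$.

## 4 Algorithms and Main Results

### 4.1 Main Challenges and Algorithm Design

**Main Challenges.** Tracking $y^*(x)$ with fresh gradients pays for $\sigma_g$ at every step, whereas (2) allows paying only once. Moreover, paired samples miss rare errors. An oracle can look exact while its typical answer is biased, and finite differences amplify that bias.

**Algorithm Design.** The base method has two modes. Mode H solves the lower problem once and then follows its solution using only second derivatives. Mode D uses gradient differences and never reads $G_{yy}$.

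Let $\mathrm{Inner}(x)$ be the result of the updates $y\leftarrow y-\frac{2}{\mu(k+2\kappa^2)}G_y(x,y)$, $k=1,\dots,T$, started at zero. Below, $\operatorname{avg}$ averages $n$ independent copies, evaluated at $(x_t,y_t)$ unless stated otherwise.

> **Algorithm 1.** Input: an integer $1\le K\le T$ and a mode.
>
> Set $\eta=K^{-1/2}$, $n=\lceil T/K\rceil$, $x_1=0$, $y_1=\mathrm{Inner}(0)$ and $v_1=r_1=0$. For $t=1,\dots,K$:
>
> 1. Set $d_t=\operatorname{avg}[F_x-G_{xy}v_t]$ and $x_{t+1}=x_t-\eta\operatorname{dir}(d_t)$.
> 2. In mode H, set $w_t=\operatorname{avg}[G_{yy}v_t-F_y]$ and $y_{t+1}=y_t-8\kappa^2\eta\operatorname{dir}(r_t)$. Then set
> $$r_{t+1}=r_t+\operatorname{avg}\big[G_{xy}^\top(x_{t+1}-x_t)+G_{yy}(y_{t+1}-y_t)\big],$$
> making each of these calls at an independent uniform point of the segment from $(x_t,y_t)$ to $(x_{t+1},y_{t+1})$.
> 3. In mode D, set $y_{t+1}=y_t-\operatorname{avg}[G_y]/L$ and
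> $$w_t=\operatorname{avg}\big[(G_y(x_t,y_t+\eta v_t)-G_y(x_t,y_t))/\eta-F_y\big].$$
> 4. Set $v_{t+1}=\Pi(v_t-w_t/L)$.
>
> Return a uniformly chosen point among $x_1,\dots,x_K$.

A run uses at most $T+2nK\le5T$ calls, and its output has norm at most $\sqrt T$.

### 4.2 Sharp Rate for Every Noise Profile

**Theorem 4.1.** *For all $T\ge1$, $p\in[2,\infty]$ and $\sigma\in[0,\infty)^5$,*
$$c\,\bar R(\sigma,T)\le\inf_{\mathsf A}\mathcal E_p(\mathsf A,\sigma)\le C\,\bar R(\sigma,T).$$
*If $\sigma_g>0$, the lower bound already holds for coherent oracles.*

**Remark:** At fixed noise levels, the rate is $T^{-1/2}$ exactly when $\sigma_0=0$ and $\sigma_g\sigma_{yy}=0$. Otherwise it is $T^{-1/4}$. Even then, raising $\sigma_g$ from $1$ to $T^{1/4}$ changes the optimal error by only a constant factor. The condition $\sigma_g>0$ is needed because a coherent oracle with exact $G_y$ has exact second derivatives.

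### 4.3 Adaptive Algorithm

Let $\delta\in(0,1/2]$, $\ell=\log(2T/\delta)$, $J=\lfloor\log_4T\rfloor$ and $m=\lceil C\ell\rceil$, with $C$ sufficiently large. The *median* of $m$ points is the one about which the smallest ball contains more than half of them.

The routine $\mathrm{Mean}(Z)$ draws independent averages $A_1,\tilde A_1,\dots,A_m,\tilde A_m$, each of $T$ copies of $Z$. Its estimate $M$ is the median of the $A_i$. Its radius $\varrho$ is $54$ times the $\lceil m/48\rceil$-th largest of the paired differences $\|A_i-\tilde A_i\|$.

The next routine checks a Hessian-vector product against finite differences at every scale.

> **Product$(x,y,v)$.** Let $\mathcal H=\{2^{-J},\dots,1/2,1\}$.
>
> 1. Let $u$ be the estimate $\mathrm{Mean}(G_{yy}(x,y)v)$.
> 2. For $h\in\mathcal H\cup\{0\}$, let $(M_h,\varrho_h)=\mathrm{Mean}(G_y(x,y+hv))$. Put $\varrho=\max_h\varrho_h$.
> 3. For $h\in\mathcal H$ in increasing order, project $u$ onto the ball $B_h$ with center $(M_h-M_0)/h$ and radius $L\kappa^2h+4\varrho/h$. Return $u$.

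> **Algorithm 2.** Input: $\mu,L,T,\delta$.
>
> 1. Run Algorithm 1 independently $m$ times for each mode and each $K\in\{1,4,\dots,4^J\}$.
> 2. For each output $x$, let $y$ be the median of $m$ runs of $\mathrm{Inner}(x)$. Starting from $v=0$, repeat $\lceil\kappa\log T\rceil$ times
> $$v\leftarrow\Pi\big(v-[\mathrm{Product}(x,y,v)-\mathrm{Mean}(F_y(x,y))]/L\big).$$
> Give $x$ the score $\|\mathrm{Mean}(F_x(x,y)-G_{xy}(x,y)v)\|$.
> 3. Return an output $\hat x$ of least score.

**Theorem 4.2.** *Algorithm 2 makes at most $CT\ell^5$ calls. Under Assumptions 3.1 and 3.2, if $R(\sigma,T)\le1$, then with probability at least $1-\delta$,*
$$\|\nabla\Phi(\hat x)\|\le C\big(\ell R(\sigma,T)+X\big),\qquad X=\begin{cases}0&\text{for coherent oracles,}\\ \sqrt{\sigma_g\tau}&\text{in general.}\end{cases}$$

**Remark:** The algorithm is not told $\sigma$, $p$, or whether the oracle is coherent. Since $X\le T^{1/(2p)}R$, the rate is $\widetilde O(R)$ whenever the oracle is coherent or the noise is bounded. Table 1 compares this with [1].

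**Table 1: Adaptive guarantees for coherent oracles, omitting logarithms.**

| | Ada-BiO [1] | Algorithm 2 |
|---|---|---|
| Noise assumption | bounded above and below a.s. | bounded variance |
| All levels equal to $1$ | $T^{-1/4}$ | $T^{-1/4}$ |
| $\sigma_g=1$, others $0$ | $T^{-1/4}$ | $T^{-1/2}$ |
| $\sigma_g=T^{-1/2}$, $\sigma_{yy}=1$, others $0$ | $T^{-1/4}$ | $T^{-1/3}$ |
| $\sigma_g=T^{1/4}$, others $1$ | no better than $T^{-1/8}$ | $T^{-1/4}$ |

### 4.4 Price of Adaptivity for Separate Oracles

The term $X$ cannot be removed.

**Theorem 4.3.** *For every algorithm $\mathsf A$ with $T$ calls and all $\sigma_g,\sigma_{yy}>0$,*
$$\mathcal E_p(\mathsf A,(0,0,\sigma_g,0,0))+\mathcal E_p(\mathsf A,(0,0,0,0,\sigma_{yy}))\ge\tfrac1{64}\min\{1,\sqrt{\sigma_g\tau},\sigma_{yy}\tau\}.\tag{3}$$
*Moreover,*
$$c\,T^{1/(2p)}\le\inf_{\mathsf A}\sup_\sigma\frac{\mathcal E_p(\mathsf A,\sigma)}{\bar R(\sigma,T)}\le C\,T^{1/(2p)}\log^{7/2}(2T).\tag{4}$$

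**Remark:** Take $p=2$, $\sigma_g=1$ and $\sigma_{yy}=T^{1/4}$. Each profile in (3) admits the rate $T^{-1/2}$. An algorithm that is not told which of the two holds cannot guarantee better than $T^{-1/4}$. The obstruction requires large Hessian noise: without the projections in Product, the proof of Theorem 4.2 gives $C(R+\sigma_{yy}/\sqrt T)$ for every oracle.

## 5 Theoretical Analysis

We state the main lemmas here. Complete proofs are in Appendices A–E.

### 5.1 Normalized Descent in Two Modes

**Lemma 5.1.** *If $\|x\|\le\sqrt T$, then $\mathbb E\|\mathrm{Inner}(x)-y^*(x)\|^2\le C(1+\sigma_g^2)/T$.*

In mode H, the error in $r_t$ evolves as a martingale. The squared step lengths sum to a constant, so $r_t$ never needs refreshing.

**Lemma 5.2.** *Let $s=\sigma_0+\sigma_{yy}$ in mode H and $s=\sigma_0+\sigma_g/\eta$ in mode D. The output of Algorithm 1 satisfies*
$$\mathbb E\|\nabla\Phi(\hat x)\|\le C\left(\eta+\frac{1+\sigma_g}{\sqrt T}+\frac{s}{\eta\sqrt T}\right).$$

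### 5.2 Validation with Paired Samples

The next lemma shows that the error missed by paired samples is at most of order $s\tau$.

**Lemma 5.3.** *Suppose $\|Z-\mathbb EZ\|_{L^p}\le s$. Let $q=\inf\{t\ge0:\Pr(\|A_1-\tilde A_1\|>t)\le1/24\}$. There is a deterministic point $A^\circ$ with $\Pr(\|A_1-A^\circ\|>q)\le1/24$. With probability at least $1-4e^{-cm}$,*
$$54q\le\varrho\le Cs/\sqrt T,\qquad\|M-\mathbb EZ\|\le\varrho+108s\tau,\qquad\|M-A^\circ\|\le3q.$$

**Lemma 5.4.** *Suppose $\|v\|\le\kappa$ and $\sigma_g\le\sqrt T$. If the conclusions of Lemma 5.3 hold for every use of Mean in Product, its output satisfies*
$$\|u-\nabla^2_{yy}g(x,y)v\|\le C\left(\frac1{\sqrt T}+\min\left\{\frac{\ell\sigma_{yy}}{\sqrt T},\frac{\sqrt{\sigma_g}}{T^{1/4}}\right\}+X\right).$$

### 5.3 Proof Sketch of the Lower Bounds

For Theorem 4.1, we hide $\varepsilon^{-2}$ unit vectors in separate high-dimensional blocks. A call gives a noisy view of at most one undiscovered vector, and the gradient norm stays at least $c\varepsilon$ until all are discovered. Placing the hidden signal in different derivatives gives the different terms of (2). Inside the lower problem, the signal has size $\varepsilon^2$ in the gradient and $\varepsilon$ in the Hessian. Both must be masked, which produces the minimum.

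For Theorem 4.3, the oracle usually reports the gradient of one function and the Hessian of another. Either answer could be the exact one.

## 6 Conclusion

We determined the optimal rate for every noise profile and, up to logarithms, the worst-case cost of not knowing the profile. There are three limitations. We do not optimize the dependence on $\mu$ and $L$. The lower bound in Theorem 4.1 uses dimensions that grow with $T$. Algorithm 2 needs $\mu$, $L$ and several runs, and we have not tested it experimentally. A single-loop method with the same guarantee remains open.

## References

[1] X. Gong, J. Hao, M. Liu. Adaptive algorithms with sharp convergence rates for stochastic hierarchical optimization. NeurIPS 2025; arXiv:2509.15399.

[2] S. Ghadimi, M. Wang. Approximation methods for bilevel programming. 2018.

[3] M. Dagréou, P. Ablin, S. Vaiter, T. Moreau. A framework for bilevel optimization that enables stochastic and global variance reduction algorithms. NeurIPS 2022.

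[4] X. Chen, T. Xiao, K. Balasubramanian. Optimal algorithms for stochastic bilevel optimization under relaxed smoothness conditions. arXiv:2306.12067.

[5] L. Chen, K. Ji, J. Zhang. On the condition number dependency in bilevel optimization. arXiv:2511.22331.

[6] Z. Gu, Q. Wu, J. Yang. An $\Omega(\kappa_y^8\epsilon^{-6})$ lower bound for stochastic NC-SC bilevel optimization with first-order oracles. arXiv:2609.21905.

[7] L. Pan, J. Yang. Optimal stochastic bilevel optimization with first-order oracles. arXiv:2610.01843.

[8] W. Wu et al. The minimax cost of smoothness in fully first-order stochastic bilevel optimization. arXiv:2610.03638.

[9] H. Zhang et al. Closing the accuracy gap in stochastic first-order bilevel optimization. arXiv:2610.03633.

[10] Q. Zhou. Tight stochastic condition-number dependence in nonconvex-strongly-concave minimax optimization. arXiv:2609.30877.

[11] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program., 2020.

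[12] Y. Arjevani et al. Lower bounds for non-convex stochastic optimization. Math. Program., 2023.

[13] Z. Shen et al. Hessian aided policy gradient. ICML 2019.

[14] Y. Arjevani et al. Second-order information in non-convex stochastic optimization: power and limitations. COLT 2020.

[15] Y. Yang, P. Xiao, K. Ji. Achieving $O(\epsilon^{-1.5})$ complexity in Hessian/Jacobian-free stochastic bilevel optimization. NeurIPS 2023.

[16] S. Ghadimi, G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. SIAM J. Optim., 2013.

[17] A. Attia, T. Koren. How free is parameter-free stochastic optimization? ICML 2024.

[18] O. Lepski. On a problem of adaptive estimation in Gaussian white noise. Theory Probab. Appl., 1990.

[19] R. Bahadur, L. Savage. The nonexistence of certain statistical procedures in nonparametric problems. Ann. Math. Statist., 1956.

[20] Y. Carmon, O. Hinder. The price of adaptivity in stochastic convex optimization. COLT 2024.

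[21] A. Cutkosky, H. Mehta. Momentum improves normalized SGD. ICML 2020.

[22] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[23] D. Hsu, S. Sabato. Loss minimization and parameter estimation with heavy tails. JMLR, 2016.

## A Basic Inequalities

**Fact A.1** (see [2, Lemma 2.2]). The map $y^*$ is $\kappa$-Lipschitz. The vector $\bar v(x,y)=[\nabla^2_{yy}g]^{-1}\nabla_yf$ has norm at most $\kappa$. Both $\bar v$ and $\nabla_xf-\nabla^2_{xy}g\,\bar v$ are $C$-Lipschitz in $(x,y)$, and the latter equals $\nabla\Phi(x)$ at $y=y^*(x)$.

**Fact A.2** ([21]). Since $\nabla\Phi$ is $C$-Lipschitz, for every $d$,
$$\Phi(x-\eta\operatorname{dir}(d))\le\Phi(x)-\eta\|\nabla\Phi(x)\|+2\eta\|d-\nabla\Phi(x)\|+C\eta^2.$$

**Fact A.3** (Hoffmann-Jørgensen [22, Proposition 6.8]). Let $S=\sum_iY_i$ be a finite sum of independent, symmetric, integrable random vectors. If $\Pr(\|S\|>q)\le1/24$, then $\mathbb E\|S\|\le6q+6\,\mathbb E\max_i\|Y_i\|$.

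**Fact A.4** ([23]). If more than half of the points lie within distance $r$ of a point $a$, their median lies within $3r$ of $a$.

## B Proofs of Section 5.1 and the Upper Bound in Theorem 4.1

*Proof of Lemma 5.1.* Let $D_k$ be the mean squared error before step $k$, and let $j=k+2\kappa^2$. The step size $2/(\mu j)$ is at most $\mu/L^2$. Strong convexity and smoothness therefore give
$$D_{k+1}\le(1-2/j)D_k+4\sigma_g^2/(\mu j)^2.$$
Hence $j^2D_{k+1}\le(j-1)^2D_k+4\sigma_g^2/\mu^2$. Sum over $k$ and use $D_1\le(L+\kappa\sqrt T)^2$. ∎

*Proof of Lemma 5.2.* Write $y_t^*=y^*(x_t)$, $e_t=\|y_t-y_t^*\|$, and
$$Q=\eta+(1+\sigma_g)/\sqrt T+s/\sqrt n.$$
Since $n\ge\eta^2T$, it suffices to prove a bound of $CQ$. Lemma 5.1 gives $\mathbb Ee_1\le CQ$.

**Lower level, mode D.** We have
$$e_{t+1}\le(1-1/\kappa)e_t+\kappa\eta+\|\operatorname{avg}[G_y]-\nabla_yg(x_t,y_t)\|/L.$$
The last norm has expectation at most $\sigma_g/\sqrt n\le Q$. So $\mathbb Ee_t\le CQ$ for all $t$.

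**Lower level, mode H.** Given the history up to $(x_{t+1},y_{t+1})$, the mean of $r_{t+1}-r_t$ is $\nabla_yg(x_{t+1},y_{t+1})-\nabla_yg(x_t,y_t)$. The segment has length at most $C\eta$, and the two second derivatives vary by at most $C\eta$ along it. The conditional variance is thus at most $C\eta^2(s+\eta)^2/n$.

Put $\Lambda=\max_{t\le K}\|r_t-\nabla_yg(x_t,y_t)\|$. Doob's inequality and $K\eta^2=1$ give
$$\mathbb E\Lambda\le L\,\mathbb Ee_1+C(s+\eta)/\sqrt n\le CQ.$$

Suppose $e_t\ge\max\{2\Lambda/\mu,32\kappa^3\eta\}$. Then $\langle r_t,y_t-y_t^*\rangle\ge\mu e_t^2/2$ and $\|r_t\|\le2Le_t$, so
$$\|y_{t+1}-y_t^*\|^2\le e_t^2-4\kappa\eta e_t+64\kappa^4\eta^2\le(e_t-\kappa\eta)^2.$$
The minimizer moves by at most $\kappa\eta$, so $e_{t+1}\le e_t$. At every step we also have $e_{t+1}\le e_t+9\kappa^2\eta$. By induction, $e_t\le e_1+C(\Lambda+\eta)$ on every path. Again $\mathbb Ee_t\le CQ$.

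**Linear system.** Put $v_t^*=\bar v(x_t,y_t^*)$ and $H_t=\nabla^2_{yy}g(x_t,y_t^*)$. The conditional mean of $w_t$ is within $C(e_t+\eta)$ of $H_t(v_t-v_t^*)$. In mode D this includes the Taylor error, which is at most $L\kappa^2\eta/2$. The sampling error has expected norm at most $Cs/\sqrt n$. Since $\|I-H_t/L\|\le1-1/\kappa$ and $\|v_{t+1}^*-v_t^*\|\le C\eta$,
$$\mathbb E\|v_{t+1}-v_{t+1}^*\|\le(1-1/\kappa)\,\mathbb E\|v_t-v_t^*\|+CQ.$$
These errors therefore average at most $C(1/K+Q)\le CQ$.

**Upper level.** We have
$$\mathbb E\|d_t-\nabla\Phi(x_t)\|\le C\big(\mathbb Ee_t+\mathbb E\|v_t-v_t^*\|+s/\sqrt n\big).$$
Sum Fact A.2 over $t$ and divide by $K\eta=1/\eta$. ∎

*Proof of the upper bound in Theorem 4.1.* If $R>1$, the bound is trivial. Otherwise choose $\eta=2^{-j}\in[R,2R)$. Since $R\ge T^{-1/2}$, we have $0\le j\le J$.

Use mode H if the first entry attains the minimum in (2), and mode D otherwise. We always have $\sigma_0/\sqrt T\le R^2$. In mode H, $\sigma_{yy}/\sqrt T\le R^2$, and in mode D, $\sigma_g/\sqrt T\le R^3$. Lemma 5.2 gives expected error at most $CR$. Replacing $T$ by $\lfloor T/5\rfloor$ changes only the constant, and $T<5$ is trivial. ∎

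## C Proofs of Section 5.2 and Theorem 4.2

*Proof of Lemma 5.3.* By the definition of $q$,
$$\Pr(\|A_1-\tilde A_1\|>q)\le1/24\le\Pr(\|A_1-\tilde A_1\|\ge q).$$
The first inequality and Fubini's theorem give $A^\circ$. Chebyshev's inequality gives $\Pr(\|A_1-\tilde A_1\|>14s/\sqrt T)\le1/98$. Two applications of Hoeffding's inequality now give the bounds on $\varrho$.

The maximum of $T$ nonnegative variables with $L^p$ norm at most $2s$ has expectation at most $2sT^{1/p}$. By Jensen's inequality and Fact A.3,
$$\mathbb E\|A_1-\mathbb EZ\|\le\mathbb E\|A_1-\tilde A_1\|\le6q+12s\tau.$$
Thus each $A_i$ is within $18q+36s\tau$ of $\mathbb EZ$ with probability at least $2/3$. It is within $q$ of $A^\circ$ with probability at least $23/24$. Hoeffding's inequality and Fact A.4 give both bounds on $M$. ∎

*Proof of Lemma 5.4.* Put $u^*=\nabla^2_{yy}g(x,y)v$, $b=108\sigma_g\tau$ and $\beta=\max\{\varrho,b\}$. Then $\beta\le C\sigma_g/\sqrt T\le C$. The center of $B_h$ is within $L\kappa^2h/2+2(\varrho+b)/h$ of $u^*$. Hence
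$$u^*\in B_h\quad\text{if }b\le\varrho\text{ or }h^2\ge4b.\tag{5}$$

Suppose $4\beta\le1$, and let $h_*$ be the smallest element of $\mathcal H$ that is at least $2\sqrt\beta$. The ball $B_{h_*}$ has radius at most $C(\sqrt\beta+T^{-1/2})$. It and all later balls contain $u^*$, so later projections do not increase the error. Therefore
$$\|u-u^*\|\le C(\sqrt\beta+T^{-1/2}).\tag{6}$$
If $4\beta>1$, the same bound follows from $u\in B_1$ and $\beta\le C$.

The initial error is at most $C\sigma_{yy}/\sqrt T$. Projection onto $B_h$ increases it by at most $\operatorname{dist}(u^*,B_h)$. Hence we also have
$$\|u-u^*\|\le C\sigma_{yy}/\sqrt T+\sum_{h\in\mathcal H}\operatorname{dist}(u^*,B_h).\tag{7}$$

**General oracles.** If $b\le\varrho$, the sum in (7) vanishes by (5), and we take the better of (6) and (7). If $b>\varrho$, then (6) is at most $C(\sqrt{\sigma_g\tau}+T^{-1/2})$.

**Coherent oracles.** Let $\Delta_h=\nabla_yg(x,y+hv)-\nabla_yg(x,y)$. For a single sampled loss,
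$$G_y(x,y+hv)-G_y(x,y)-\Delta_h=\int_0^h(G_{yy}-\nabla^2_{yy}g)(x,y+tv)\,v\,dt.$$
The $L^2$ norm of this vector is at most $\kappa h\sigma_{yy}$.

For the analysis only, couple batch averages at these two points by using the same $T$ losses. Their difference is within $2\kappa h\sigma_{yy}/\sqrt T$ of $\Delta_h$ with probability at least $3/4$. With probability at least $11/12$, they are within $q_h$ and $q_0$ of the deterministic points $A_h^\circ$ and $A_0^\circ$ from Lemma 5.3. These two events intersect, so
$$\|A_h^\circ-A_0^\circ-\Delta_h\|\le q_h+q_0+2\kappa h\sigma_{yy}/\sqrt T.$$
For the independent estimates that the algorithm actually uses, Lemma 5.3 then gives
$$\|M_h-M_0-\Delta_h\|\le4(q_h+q_0)+2\kappa h\sigma_{yy}/\sqrt T.$$
Since $4(q_h+q_0)\le\varrho$, we get $\operatorname{dist}(u^*,B_h)\le2\kappa\sigma_{yy}/\sqrt T$. So (7) is at most $C\ell\sigma_{yy}/\sqrt T$. Combine this with (6). ∎

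*Proof of Theorem 4.2.* There are $2m(J+1)$ candidates. Each requires $O(\ell^2)$ uses of Mean, at $2mT$ calls each. This gives the call count.

By Appendix B and Markov's inequality, some candidate has gradient norm at most $CR$, except with probability $2^{-m}$. By Lemma 5.1, Hoeffding's inequality and Fact A.4, each median $y$ is within $CR$ of $y^*(x)$, except with probability $e^{-cm}$. Apply Lemma 5.3 to each use of Mean, conditionally on the past. The total failure probability is at most $Cm\ell^3e^{-cm}\le\delta$.

Suppose none of these failures occurs. Since $R\le1$, either $\sigma_{yy}/\sqrt T\le R^2\le R$ or $\sqrt{\sigma_g}/T^{1/4}\le R^{3/2}\le R$. By Lemma 5.4, every product has error at most $C(\ell R+X)$. The other means have error at most $C\sigma_0/\sqrt T\le CR$.

The iteration for $v$ contracts by $1-1/\kappa$, so its last point satisfies
$$\|v-\bar v(x,y)\|\le\kappa/T+C(\ell R+X).$$
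By Fact A.1, every score is within $C(\ell R+X)$ of the candidate's gradient norm. Choosing the least score proves the theorem. ∎

## D Proof of the Lower Bound in Theorem 4.1

It suffices to take $p=\infty$ and to treat each term of (2) separately.

### D.1 A Chain of Blocks

Fix a smooth nonincreasing $\chi$ that equals $1$ on $(-\infty,1/8]$ and $0$ on $[1/4,\infty)$. Fix smooth functions $\gamma,b,\psi$ on $[-1,1]$ as follows.

- $\gamma=1$ on $[-1,1/8]$, $\gamma'<0$ on $(1/8,1/2)$, $\gamma(1/4)=1/2$, and $\gamma(z)=(z-1/2)^2$ on $[3/8,1]$.
- $b(z)=b_0(1-z)$ on $[-1,1/8]$, $b'<0$ on $[-1,1/4)$, and $b=0$ on $[1/4,1]$. The constant $b_0>0$ is small enough that $\|\chi'\|_\infty\|b\|_\infty\le1/2$.
- $\psi=1$ on $[-1,1/8]$ and $\psi=0$ on $[1/4,1]$.

Note that $\gamma'^2\le C\gamma$ everywhere, and $\gamma'^2\ge c\gamma$ on $[1/4,1]$.

For $u\in\mathbb R^D$, put $\omega(u)=\sqrt{1+\|u\|^2}$ and $\pi(u)=u/\omega(u)$. Let $P$ be the radial function with $P(0)=0$ and radial slope $\min\{1,(\|u\|-1)_+\}$.

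Given unit vectors $\theta_1,\dots,\theta_n\in\mathbb R^D$ and $w\in(\mathbb R^D)^n$, define
$$z_i=\langle\theta_i,\pi(w_i)\rangle,\qquad S_i=\sum_{j<i}\gamma(z_j),$$
$$V(w)=\sum_i\big(\gamma(z_i)+P(w_i)\big),\qquad U(w)=\sum_i\chi(S_i)b(z_i).$$
For a function $N$ on $\mathbb R^D$, put $[N](w)=\sum_i\chi(S_i)\psi(z_i)N(w_i)$. Let $i(w)$ be the first index with $z_i\le1/4$, or $n$ if there is none.

**Lemma D.1.** *The following hold with absolute constants.*

*(a) Near any $w$, only the term $i(w)$ in $U$ or $[N]$ can be nonzero.*

*(b) The functions $z_i$, $\chi(S_i)$ and $U$ have bounded derivatives of orders zero to three, and $\nabla V$ is Lipschitz.*

*(c) If some $z_k<1/8$, then $\|\nabla(U+V)(w)\|\ge c$.*

*Proof.* Write $i=i(w)$. For $j<i$ we have $z_j>1/4$, and for $j>i$ we have $S_j\ge1/2$. This proves (a).

The first three derivatives of $\pi$ are bounded independently of $D$. Where $S_j\le1/4$, we have $\|\nabla S_j\|^2\le C\sum_{l<j}\gamma'(z_l)^2\le C$. The second and third derivatives of $S_j$ are block diagonal, hence bounded. Where $S_j>1/4$, the function $\chi(S_j)$ vanishes locally. Together with (a) and the separability of $V$, this proves (b).

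For (c), note that $z_i\le1/4$. The gradient in block $j\le i$ is $q_j\nabla z_j+\nabla P(w_j)$, where
$$q_j=\gamma'(z_j)\big(1+\chi'(S_i)b(z_i)\big)\quad(j<i),\qquad q_i=\gamma'(z_i)+\chi(S_i)b'(z_i).$$
If $S_i\le1/8$, then $|q_i|\ge c$, because $\gamma'+b'<0$ on $[-1,1/4]$. Otherwise $\sum_{j<i}q_j^2\ge cS_i\ge c$. Moreover, $|q_j|\le C$ and $q_j(z_j-1/2)\ge0$.

It remains to show that each of these block gradients has norm at least $c|q_j|$. Drop the index. Then
$$\nabla z=(I-\pi\pi^\top)\theta/\omega,\qquad\omega^{-3}\le\|\nabla z\|\le\omega^{-1},\qquad\langle\nabla z,w\rangle=z/\omega^2.$$
If $\|w\|$ exceeds a large constant, then $\|\nabla P\|=1$ and $\|q\nabla z\|\le1/2$, which suffices. So assume $\omega\le C$.

If $\|w\|\le1$ or $qz\ge0$, the vectors $q\nabla z$ and $\nabla P$ have nonnegative inner product. Their sum then has norm at least $|q|\omega^{-3}$.

Otherwise $\|w\|>1$ and $0<z\le1/2$. Thus $0<\langle\theta,w/\|w\|\rangle\le1/\sqrt2$. The component of the block gradient orthogonal to $w$ then has norm at least $|q|/(\sqrt2\,\omega)$. ∎

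### D.2 Four Bilevel Instances

Let $\varepsilon\in(0,1]$, $n=\lceil\varepsilon^{-2}\rceil$ and $\nu\in(0,\infty]$. Let $\xi,\xi'$ be independent $\mathcal N(0,I_D/D)$ vectors, each replaced by zero when its norm exceeds $2$. They remain centered. For $0<\lambda\le D^{-1/2}$, put
$$N_1(u)=\langle\xi,\pi(u)\rangle,\qquad N_2(u)=\lambda\sum_{j=1}^D\big(\xi_j\sin(u_j/\lambda)-\xi'_j\cos(u_j/\lambda)\big).$$
We have $|N_2|\le4\lambda\sqrt D$ and $\|\nabla N_2\|\le4$. Define
$$\hat U=U-(b_0/\nu)[N_1],\qquad W=(b_0/\nu)[N_2].$$

For any of these functions write, for example, $U_\varepsilon(x)=a\varepsilon^2U(x/\varepsilon)$, where $a>0$ is a small absolute constant. Fix a bounded smooth $\varphi$ with bounded derivatives, $|\varphi'|\le1$, and $\varphi(s)=s$ on $[-1,1]$.

The table lists the sampled losses. In row 3 the lower variable is $y=(u,s)$, and in row 4 it is the scalar $s$. The noise bounds follow from Lemma D.1(a,b), and unlisted levels are zero.

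| | $F$ | $G$ | Noise bounds |
|---|---|---|---|
| 1 | $V_\varepsilon(x)+\hat U_\varepsilon(x)$ | $y^2/2$ | $F_x$: $C\varepsilon/\nu$ |
| 2 | $V_\varepsilon(x)+\hat U_\varepsilon(y)$ | $\lVert y-x\rVert^2/2$ | $F_y$: $C\varepsilon/\nu$ |
| 3 | $V_\varepsilon(x)+s$ | $\lVert u-x\rVert^2/2+s^2/2-\varepsilon\varphi(s/\varepsilon)\hat U_\varepsilon(u)$ | $G_y$: $C\varepsilon^2/\nu$; $G_{yy}$: $C\varepsilon/\nu$ |
| 4 | $V_\varepsilon(x)+s$ | $s^2/2-\varphi(s)U_\varepsilon(x)+sW_\varepsilon(x)$ | $G_{xy}$: $C\varepsilon/\nu$; $G_y$: $C\lambda\sqrt D/\nu$ |

In row 4, choose $\lambda$ after $D$ so that the last bound is at most $\sigma_g$. If $\sigma_g=0$, return $\nabla_yg$ exactly instead. This is the only case in which the oracle is not coherent.

The mean losses replace $\hat U$ by $U$ and $W$ by zero. Their nonquadratic terms have $Ca$-Lipschitz gradients, and $\nabla^2_{xy}g,\nabla^2_{yy}g$ are $Ca$-Lipschitz. For row 3, this holds because the perturbation is $a\varepsilon^3\varphi(s/\varepsilon)U(u/\varepsilon)$. Also $\|\nabla_yf\|\le1$ for small $a$. So Assumption 3.1(i,ii) holds.

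In rows 1, 2 and 4, the minimizers are $0$, $x$ and $U_\varepsilon(x)$, respectively, and $\Phi=V_\varepsilon+U_\varepsilon$.

In row 3, $|U_\varepsilon|\le\varepsilon$, so the minimizer is given by
$$s^*=U_\varepsilon(u^*),\qquad u^*=x+U_\varepsilon(u^*)\nabla U_\varepsilon(u^*).$$
The map $U_\varepsilon\nabla U_\varepsilon$ has norm at most $Ca^2\varepsilon^3$ and derivative at most $Ca^2\varepsilon^2$. The second equation therefore has a unique solution, with $\|u^*-x\|\le Ca^2\varepsilon^3$ and $\|\nabla u^*-I\|\le Ca^2\varepsilon^2$. Thus $\nabla\Phi$ is within $Ca^3\varepsilon^3$ of $\nabla(V_\varepsilon+U_\varepsilon)$.

In all rows, $\Phi\ge0$, $\Phi(0)\le Ca$ and $\|y^*(0)\|\le Ca$, which gives Assumption 3.1(iii). Fix $a$ small enough. Lemma D.1(c) yields
$$z_k(x/\varepsilon)<1/8\text{ for some }k\quad\Longrightarrow\quad\|\nabla\Phi(x)\|\ge c\varepsilon.\tag{8}$$

### D.3 The Information Bound

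**Lemma D.2.** *Suppose $T<\varepsilon^{-2}\max\{1,(32\nu)^{-2}\}$ and $D$ is large enough. In each row, for every algorithm with $T$ calls, some choice of the $\theta_i$ gives $\Pr(\|\nabla\Phi(\hat x)\|\ge c\varepsilon)\ge1/2$.*

*Proof.* Draw the $\theta_i$ independently and uniformly from the unit sphere. The probability that truncation changes any of the sampled vectors tends to zero as $D\to\infty$. We may therefore analyze untruncated Gaussians.

For a query, let $w$ be the argument of $U$, namely $x/\varepsilon$, $y/\varepsilon$ or $u/\varepsilon$. Say that the query *probes* block $i(w)$. Say that it *finds* block $k$ if $z_k(w)\ge1/8$ or $z_k(x/\varepsilon)\ge1/8$. Treat the output as one more query, with $w=\hat x/\varepsilon$.

Fix $k$ and condition on all $\theta_j$ with $j\ne k$. Consider a query that does not find $k$. Then $V$ is locally independent of $\theta_k$, and $i(w)\le k$. The other $\theta_j$ determine whether $i(w)=k$. If $i(w)<k$, the answer does not involve $\theta_k$.

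If $i(w)=k$, we claim that the answer can be simulated from $\langle\theta_k,w_k\rangle$ and one fresh observation
$$Y\sim\mathcal N\big(\theta_k,\ I_D/(D\nu^2)\big).$$
In rows 1–3, this holds because, near $w$,
$$\hat U=b_0\chi(S_k)\big(1-\langle\theta_k+\xi/\nu,\pi(w_k)\rangle\big).$$
In row 4, differentiating shows that the answer is determined by $z_k$, $N_2(w_k)$ and $\alpha\theta_k+\nabla N_2(w_k)/\nu$, where $\alpha=\varphi'(s)/\omega(w_k)\in[-1,1]$. An orthogonal change of each pair $(\xi_j,\xi_j')$ shows that $\nabla N_2(w_k)\sim\mathcal N(0,I_D/D)$, independently of $N_2(w_k)$. The required vector is thus $\alpha Y$ plus independent Gaussian noise. This proves the claim.

Let $m_0=\lfloor(32\nu)^{-2}\rfloor$. Let $E_k$ be the event that some query finds $k$ after at most $m_0$ earlier probes of $k$.

Give a simulator the observations $Y_1,\dots,Y_{m_0}$ in advance. It answers queries as above and stops when another observation would be needed. It records the $k$-th blocks of $w$ and $x/\varepsilon$ for each query, and learns their inner products with $\theta_k$. There are at most $M=2(T+1)$ such vectors. The simulation is exact until $k$ is found. Hence $\Pr(E_k)\le\Pr(E)$, where $E$ is the event that the projection of $\theta_k$ onto their span has norm greater than $1/8$.

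Let $\mathbb Q$ be the law under which the $Y_j$ have mean zero instead. Under $\mathbb Q$, the simulator sees $\theta_k$ only through adaptively chosen inner products. By Gram–Schmidt and rotation invariance, the norm of the projection is stochastically at most that of the first $M$ coordinates of a uniform unit vector. Take a $1/2$-net of size at most $5^M$, and apply the spherical cap bound $e^{-Dt^2/2}$ with $t=1/16$. This gives $\mathbb Q(E)\le5^Me^{-D/512}$.

The likelihood ratio of the true law with respect to $\mathbb Q$ has second moment $e^{m_0D\nu^2}\le e^{D/1024}$, interpreted as $1$ when $m_0=0$. By Cauchy–Schwarz,
$$\Pr(E_k)\le\big(5^Me^{-D/1024}\big)^{1/2}\longrightarrow0.$$

For large $D$, with probability at least $1/2$, neither a truncation nor any $E_k$ occurs. Since $T<n(m_0+1)$, some block is probed by at most $m_0$ of the $T$ calls. The output does not find that block, so (8) applies. Averaging over the $\theta_i$ gives a fixed instance. ∎

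### D.4 Completing the Proof

Apply Lemma D.2 with the following choices, omitting any term that is zero.

- In row 1, take $\nu=\infty$ and $\varepsilon=1/(2\sqrt T)$.
- In rows 1, 2 and 4, let $\varsigma$ be $\sigma_x$, $\sigma_y$ and $\sigma_{xy}$, respectively. Take $\nu=C\varepsilon/\varsigma$. The lemma applies when $T<c\varsigma^2/\varepsilon^4$, so we may take $\varepsilon=c\min\{1,\sqrt\varsigma/T^{1/4}\}$.
- In row 3, take $\nu=C\max\{\varepsilon/\sigma_{yy},\varepsilon^2/\sigma_g\}$. The lemma applies when $T<c\min\{\sigma_{yy}^2/\varepsilon^4,\sigma_g^2/\varepsilon^6\}$. This gives the last term of (2), capped at one.

It remains to obtain $\sigma_g/\sqrt T$. Put $h=\frac18\min\{1,\sigma_g/\sqrt T\}$ and $\vartheta\in\{h,-h\}$. In one dimension, let
$$f=\log\cosh(x-y),\qquad G=y^2/2-\sigma_gBy/2,$$
where $B\in\{-1,1\}$ has mean $2\vartheta/\sigma_g$. Only $G_y$ is noisy, its error is at most $\sigma_g$, and $\Phi'(x)=\tanh(x-\vartheta)$.

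The KL divergence between the two laws of $T$ signs is at most $3T(2h/\sigma_g)^2\le3/16$. By Pinsker's inequality, their total variation distance is below $1/2$. Every $x$ has $|\Phi'(x)|\ge\tanh h$ for one choice of $\vartheta$. One of the two risks is therefore at least $ch$. ∎

## E Proof of Theorem 4.3

Put $h=\frac14\min\{1,\sqrt{\sigma_g\tau},\sigma_{yy}\tau\}$. In one dimension, let
$$f=y-x+\log\cosh x,\qquad g_0=y^2/2-xy,\qquad g_1=g_0-h^3\cos(y/h).$$
Both problems satisfy Assumption 3.1. Indeed, $\partial_y^2g_1=1+h\cos(y/h)$ is $1$-Lipschitz and at least $3/4$, while $y_1^*(0)=0$ and $|y_1^*(x)-x|\le h^2$. Their hypergradients are
$$\Phi_0'(x)=\tanh x,\qquad\Phi_1'(x)=\tanh x-\frac{h\cos(y_1^*(x)/h)}{1+h\cos(y_1^*(x)/h)}.$$
If $|\tanh x|\le h/8$, then $|x|\le h/4$ and $|y_1^*(x)|\le h/3$. The fraction is then at least $h/2$. Consequently,
$$\max\{|\Phi_0'(x)|,|\Phi_1'(x)|\}\ge h/8\quad\text{for every }x.\tag{9}$$

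At each call, let $B$ equal $2T$ with probability $1/(2T)$ and zero otherwise. Then $\mathbb EB=1$ and $\|B-1\|_{L^p}\le4/\tau$. Return the common derivatives $\nabla f$ and $\partial_x\partial_yg=-1$ exactly. For the other two, return
$$\begin{array}{lll}\text{problem 0:}&G_y=\partial_yg_0,&G_{yy}=\partial_y^2g_1-Bh\cos(y/h),\\[2pt]\text{problem 1:}&G_y=\partial_yg_0+Bh^2\sin(y/h),&G_{yy}=\partial_y^2g_1.\end{array}$$
Both oracles are unbiased. The first has exact gradients and Hessian noise at most $4h/\tau\le\sigma_{yy}$. The second has exact Hessians and gradient noise at most $4h^2/\tau\le\sigma_g$.

Couple the two runs using the same coins and the same internal randomness. With probability at least $1/2$, all $T$ coins are zero, and the transcripts and outputs coincide. By (9), the two risks sum to at least $h/16$. This proves (3).

For the lower bound in (4), take $\sigma_g=1$ and $\sigma_{yy}=\tau^{-1/2}$. Both profiles have $\bar R\le2/\sqrt T$, and one has risk at least $\sqrt\tau/128$. Finally, $\sqrt{\tau T}=T^{1/(2p)}$.

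For the upper bound, run Algorithm 2 with $T'=\lfloor cT/\log^5(2T)\rfloor$ and $\delta=1/(2T)$. It makes at most $T$ calls. If $T'=0$, then $T$ is bounded and the claim is trivial. Otherwise its risk is at most $C\log(2T)\,T^{1/(2p)}\bar R(\sigma,T')$. This follows from Theorem 4.2 when $R(\sigma,T')\le1$, and from the truncation of the loss when $R(\sigma,T')>1$. The inequality $\bar R(\sigma,T')\le\sqrt{T/T'}\,\bar R(\sigma,T)$ completes the proof. ∎
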